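# One Lyapunov Function Suffices for Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bottou's convergence theorem for online gradient descent on a nonconvex cost is given a short proof. A single Lyapunov function yields all three of its conclusions: the parameters stay bounded, the cost converges, and the gradient tends to zero, almost surely. The argument consists of one nonnegative supermartingale and one telescoping sum, with no stopping times and no analysis of excursions. It also requires fewer hypotheses than the original.

## 1 Introduction

Almost sure convergence of stochastic approximations (Robbins and Monro, 1951) has long been proved by turning a Lyapunov function into a supermartingale (Gladyshev, 1965) (Robbins and Siegmund, 1971). Without convexity, this method directly shows only that the gradient vanishes along a subsequence. Without global smoothness, the parameters must also be kept in a region where Taylor estimates apply.

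The main theorem of (Bottou, 1998, section 5) overcomes both difficulties by applying the quasi-martingale convergence theorem three times: to the size of the parameters, to the cost, and to the squared gradient. For globally smooth costs, convergence of the gradient was proved in (Bertsekas and Tsitsiklis, 2000). The simplest later proof known to us is that of (Orabona, 2020), restated and extended in (Liu and Yuan, 2022). After the descent estimate, it shows that the accumulated noise is a convergent martingale. It then excludes repeated excursions of the gradient with a lemma extending (Alber, Iusem and Solodov, 1998) and (Mairal, 2013). Lemmas of this family remain the usual tool (Li and Milzarek, 2022) (Mukherjee and Liu, 2026) (Pischke, 2026). Costs that are only locally smooth have been handled by an additional localization argument (Patel, Zhang and Tian, 2022).

This note makes two simplifications. First, the cost and the distance to a ball are merged into one Lyapunov function, so that the whole theorem follows once its rate of descent tends to zero. Second, the *square* of this rate is bounded by the tail of a convergent series.

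Section 2 fixes the notation. Section 3 contains the complete proof, and section 4 reuses it in two other settings. The comment sections hold comparisons, attributions and a counterexample. No proof depends on them.

## 2 Framework

### 2.1 The Algorithm

A differentiable cost $C:\mathbb{R}^d\to\mathbb{R}$ is minimized by the iteration

$$w_{t+1} \;=\; w_t-\gamma_t H_t, \qquad H_t \triangleq H(\mathbf{z}_t,w_t), \qquad t=0,1,\dots \tag{2.1}$$

where the measurable update term $H$ satisfies

$$\mathbf{E}_{\mathbf z}\,H(\mathbf z,w)\;=\;\nabla C(w). \tag{2.2}$$

The past is described by an increasing family of $\sigma$-fields $\mathcal P_t$. The parameter $w_t$ and the scalar learning rate $\gamma_t\ge 0$ are $\mathcal P_t$-measurable. The example $\mathbf z_t$ is distributed as $\mathbf z$, is independent of $\mathcal P_t$, and is $\mathcal P_{t+1}$-measurable. We write $|w|$ for the Euclidean norm and $x_+$ for $\max(x,0)$.

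### 2.2 Two Classical Facts

The only result taken from martingale theory is that *a nonnegative supermartingale converges almost surely to a finite limit* (Williams, 1991, chapter 11).

We also use Taylor's inequality. If $\nabla V$ is $L$-Lipschitz on $\mathbb R^d$, integration along a segment gives

$$V(w+u)\;\le\;V(w)+u\cdot\nabla V(w)+\tfrac L2\,|u|^2. \tag{2.3}$$

## 3 Nonconvex Online Optimization

### 3.1 Assumptions

i) The gradient $\nabla C$ is Lipschitz on bounded sets.

ii) Almost surely,

$$\sum_t\gamma_t^2<\infty,\qquad \sum_t\gamma_t=\infty. \tag{3.1}$$

iii) There are constants $A,B\ge0$ such that, for all $w$,

$$\mathbf E_{\mathbf z}|H(\mathbf z,w)|^2\;\le\;A+B|w|^2. \tag{3.2}$$

iv) There are constants $R,\delta>0$ such that

$$w\cdot\nabla C(w)\;\ge\;\delta\quad\text{whenever } |w|>R. \tag{3.3}$$

We shall prove that, almost surely, $w_t$ eventually stays in the ball of radius $R$, $C(w_t)$ converges, and $\nabla C(w_t)\to0$.

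### 3.2 Convergence Proof

**Step a. The Lyapunov function.** Let $F\triangleq\chi C$, where $\chi$ is a smooth, compactly supported function equal to $1$ for $|w|\le 2R$. The gradient $\nabla F=\chi\nabla C+C\nabla\chi$ is Lipschitz on bounded sets and has compact support, so it is Lipschitz on $\mathbb R^d$. Choose $K$ so large that

$$K\;\ge\;1+\max|F| \qquad\text{and}\qquad K\delta\;\ge\;1+\max|\nabla F\cdot\nabla C|.$$

Define the Lyapunov function $V$ and its *descent rate* $a$ by

$$V(w)\;\triangleq\;F(w)+K+K\,(|w|-R)_+^2,\qquad a(w)\;\triangleq\;\nabla V(w)\cdot\nabla C(w). \tag{3.4}$$

The gradient of $(|w|-R)_+^2$ is $2(w-\Pi w)$, where $\Pi$ is the projection onto the ball $|w|\le R$. This gradient is Lipschitz, vanishes on the ball, and equals $2(1-R/|w|)\,w$ outside it. Using (3.3), we find:

- If $|w|\le R$, then $V=C+K$ and $a=|\nabla C|^2$.
- If $R<|w|\le2R$, then $a\ge|\nabla C|^2\ge(\delta/2R)^2$.
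- If $|w|>2R$, then $a\ge\nabla F\cdot\nabla C+K\delta\ge1$.

Thus, with $\varepsilon\triangleq\min\{1,(\delta/2R)^2\}$,

$$a(w)<\varepsilon\quad\Longrightarrow\quad |w|\le R,\quad C(w)=V(w)-K,\quad |\nabla C(w)|^2=a(w). \tag{3.5}$$

The next two steps use only the following properties of $V$, in which $L$ and $M$ are constants.

- **(V1)** $V\ge1$, $a\ge0$, and $\nabla V$ is $L$-Lipschitz.
- **(V2)** $\mathbf E_{\mathbf z}\,(1+|H(\mathbf z,w)|)^2\le M\,V(w)$ for all $w$.
- **(V3)** The function $a$ is Lipschitz on each sublevel set $\{V\le v\}$.

Property (V1) holds by construction. Moreover $V(w)\ge1+(|w|-R)_+^2$, which together with (3.2) gives (V2). The same inequality shows that the sublevel sets are bounded. Both factors of $a$ are bounded and Lipschitz on such sets, which gives (V3).

**Step b. The supermartingale.** Write $V_t\triangleq V(w_t)$, $a_t\triangleq a(w_t)$ and $\kappa\triangleq LM/2$. Apply (2.3) with $u=-\gamma_tH_t$ and average over $\mathbf z_t$. By (2.2) and (V2),

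$$\mathbf E(V_{t+1}\mid\mathcal P_t)\;\le\;(1+\kappa\gamma_t^2)\,V_t-\gamma_ta_t .$$

Set $\mu_0\triangleq1/V_0$ and $\mu_{t+1}\triangleq\mu_t/(1+\kappa\gamma_t^2)$. By (3.1), these weights almost surely have a positive limit. Since $\mu_{t+1}$ is $\mathcal P_t$-measurable,

$$\mathbf E(\mu_{t+1}V_{t+1}\mid\mathcal P_t)\;\le\;\mu_tV_t-\mu_{t+1}\gamma_ta_t. \tag{3.6}$$

Hence $\mu_tV_t$ is a nonnegative supermartingale starting at $1$, and so

$$V_t\ \text{ converges to a finite limit}\quad\text{a.s.} \tag{3.7}$$

Taking expectations in (3.6) and summing gives $\sum_t\mathbf E(\mu_{t+1}\gamma_ta_t)\le1$. Property (V2) implies $\mathbf E(1+|H_t|\mid\mathcal P_t)\le MV_t$. Conditioning each term on $\mathcal P_t$ therefore yields

$$\mathbf E\sum_t\frac{\mu_{t+1}}{V_t}\,\gamma_ta_t\,(1+|H_t|)\;\le\;M .$$

This series is thus almost surely finite. Since $\mu_{t+1}/V_t$ has a positive limit,

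$$\sum_t\gamma_ta_t\,(1+|H_t|)\;<\;\infty\quad\text{a.s.} \tag{3.8}$$

**Step c. The telescoping sum.** Fix a trajectory satisfying (3.1), (3.7) and (3.8). It stays in one sublevel set of $V$, on which $a$ has a Lipschitz constant $\Lambda$. Since $x^2-y^2\le2x(x-y)$ for all real $x$ and $y$,

$$a_s^2-a_{s+1}^2\;\le\;2a_s\,(a_s-a_{s+1})\;\le\;2\Lambda\,\gamma_sa_s|H_s|. \tag{3.9}$$

Because $\sum\gamma_ta_t<\infty$ and $\sum\gamma_t=\infty$, we have $a_n\to0$ along some subsequence. Sum (3.9) over $t\le s<n$ and let $n\to\infty$ along this subsequence. By (3.8),

$$a_t^2\;\le\;2\Lambda\sum_{s\ge t}\gamma_sa_s|H_s|\;\xrightarrow[t\to\infty]{}\;0. \tag{3.10}$$

### 3.3 Confinement and Convergence

By (3.10), implication (3.5) applies to $w_t$ for all large $t$. From then on $|w_t|\le R$, the cost $C(w_t)=V_t-K$ converges by (3.7), and $|\nabla C(w_t)|^2=a_t$ tends to zero. This completes the proof of the following result.

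**Theorem.** *Under assumptions (i)–(iv), algorithm (2.1)–(2.2) has the following properties with probability one.*

i) *The sequence $w_t$ is bounded, and $|w_t|\le R$ for all large $t$.*

ii) *The cost $C(w_t)$ converges to a finite limit.*

iii) *The gradient $\nabla C(w_t)$ converges to $0$.*

This contains the full result of (Bottou, 1998, section 5.4). Assumptions (ii)–(iv) are Bottou's, with his horizon $D$ equal to $R^2$. Assumption (i) replaces his requirement that $C$ be three times continuously differentiable and bounded below. His fifth assumption, a bound on $H(\mathbf z,w)$ uniform in $\mathbf z$ over a ball larger than the horizon, is not needed.

### Comments

**Why the square helps.** The length $\sum\gamma_t|H_t|$ of the trajectory is usually infinite, so the Lipschitz bound on the variations of $a_t$ is not summable. Bottou's and Orabona's proofs get around this by using cancellations in the noise a further time. Squaring instead multiplies each step length by $a_t$, and the weighted length is finite by (3.8).

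**Why no localization is needed.** The constants $K$, $L$ and $M$ are deterministic. The constant $\Lambda$ depends on the trajectory, but appears only after the last expectation has been taken. When confinement is proved first, as in the original argument, the resulting bounds on the derivatives of $C$ are random. A localization is then needed before they can be taken out of an expectation.

**Comparison.** The middle column below describes the proof obtained by adapting Orabona's argument to the present assumptions in the usual way. Section 4.2 compares the two arguments for globally smooth costs, where no adaptation is needed.

| | Bottou (1998) | Confinement, then Orabona (2020) | This note |
|---|---|---|---|
| Processes shown to converge by martingale theory | norm, cost, squared gradient | norm, cost, accumulated noise | $V_t$ |
| Local smoothness | localization, left implicit | localization | cutoff in (3.4) |
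| From a subsequence to the whole sequence | further Taylor expansion, with third derivatives | excursion lemma | (3.9) and (3.10) |

**Origin of the ingredients.** The three-step layout follows (Bottou, 1998). The weights $\mu_t$ are the device of (Robbins and Siegmund, 1971), which Bottou also uses. Smooth cutoffs are standard, and so is the squared distance to a ball as a stability criterion; see for instance (Cheng et al., 2019). Step c has a deterministic, continuous time ancestor in control theory: a square integrable function with bounded derivative tends to zero, as one sees by integrating the derivative of its cube (Tao, 1997). Related forms of Barbălat's lemma are discussed in (Farkas and Wegner, 2016). The contribution claimed here is the reduction (3.4)–(3.5) to a single function, together with the use of (3.8) to apply this power trick to noisy trajectories. We know of no earlier proof along these lines.

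**Matrix learning rates.** Bottou's nonconvex analysis is written for scalar rates. Earlier in his paper he also considers symmetric positive definite matrices, with (3.1) imposed on their extreme eigenvalues. The theorem is false in that generality, even without noise.

Identify $\mathbb R^2$ with $\mathbb C$. Take a smooth $\psi\ge0$ supported in the unit disc, with $|\nabla\psi|\le1/4$ and $\nabla\psi(0)=i\eta$ for some $\eta>0$. The vectors $u=1+i\eta$ and $\zeta=-\eta+2i$ have scalar product $\eta$. The matrix $S=\zeta\zeta^{\top}/\eta+I-uu^{\top}/|u|^2$ is therefore positive definite, and $Su=\zeta$.

Let $p_0=2$ and $p_{t+1}=(1-\zeta/(t+1))\,p_t$. Then $|p_{t+1}|\ge(1+\eta/(t+1))\,|p_t|$, so $|p_t|$ increases to infinity. Let $U_t$ be the rotation by $\arg p_t$, choose disjoint discs with centers $p_t$ and radii $r_t\le1$, and set

$$C(w)\;=\;\tfrac12|w|^2+\sum_t r_t\,|p_t|\;\psi\!\left(U_t^{-1}(w-p_t)/r_t\right).$$

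This cost is smooth and nonnegative, and $|\nabla C(w)-w|\le|w|/2$ everywhere. With $H=\nabla C$ and $\gamma_t=U_tSU_t^{-1}/(t+1)$, all five of Bottou's assumptions hold in the eigenvalue sense. However $\nabla C(p_t)=p_tu$, and hence $\gamma_t\nabla C(p_t)=p_t\zeta/(t+1)$. The algorithm started at $p_0$ follows the unbounded sequence $p_t$.

## 4 Two Other Lyapunov Functions

Given (3.1), step b proves (3.7) and (3.8) for any $V$ satisfying (V1) and (V2). Step c proves $a_t\to0$ when (V3) also holds. In this section we keep (3.1) and replace the other assumptions.

### 4.1 Convex Case

The other convergence result of (Bottou, 1998, section 4.5) assumes that, for some point $w^*$,

$$\mathbf E_{\mathbf z}|H(\mathbf z,w)|^2\le A+B|w-w^*|^2 \quad\text{and}\quad \inf_{|w-w^*|>r}(w-w^*)\cdot\nabla C(w)>0\ \text{ for all } r>0. \tag{4.1}$$

Take $V(w)=1+|w-w^*|^2$, so that $a(w)=2(w-w^*)\cdot\nabla C(w)$. Properties (V1) and (V2) hold, and $|w_t-w^*|$ converges almost surely by (3.7). A positive limit would eventually keep $a_t$ above a positive constant, which contradicts (3.8) and (3.1). Hence $w_t\to w^*$ almost surely. This is the classical argument of (Gladyshev, 1965).

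### 4.2 Globally Smooth Case

Assume that $C\ge0$, that $\nabla C$ is $L$-Lipschitz on $\mathbb R^d$, and that

$$\mathbf E_{\mathbf z}|H(\mathbf z,w)|^2\;\le\;A\left(1+C(w)+|\nabla C(w)|^2\right). \tag{4.2}$$

Condition (4.2) covers the bounded variance assumed in (Orabona, 2020), as well as the moment bounds of (Liu and Yuan, 2022) and (Li and Milzarek, 2022). The parameters may now be unbounded.

Take $V=1+C$, so that $a=|\nabla C|^2$ and (V1) holds. Inequality (2.3) with $u=-\nabla C(w)/L$ gives $|\nabla C|^2\le2LC$. With (4.2), this proves (V2). It also shows that $\nabla C$ is bounded on each sublevel set, which proves (V3). Steps b and c then show that $C(w_t)$ converges and $\nabla C(w_t)\to0$ almost surely.

Here no cutoff is required. The proof shares its descent estimate with Orabona's, and (3.8)–(3.10) replace both the noise martingale and the excursion lemma.

## 5 Conclusion

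Confinement, convergence of the cost and convergence of the gradient all follow from one statement: the function (3.4) converges along the trajectory while its descent rate tends to zero. The first half is the usual supermartingale argument. The second half is obtained by telescoping the square of the descent rate.
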